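# A SHORT PROOF OF THE OPTIMALITY THEOREM FOR MARKOV DECISION PROCESSES WITH UNBOUNDED REWARDS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A system moves through a countable set $S$ of states and is observed at times $n=0,1,2,\dots$. In state $i$ a controller picks an action $a$ from a set $A$, receives the amount $r(i,a)$, and sees the system jump to $j$ with probability $p^a(i,j)$. The usual tool for maximizing the expected sum of all rewards is the optimality equation

$$u(i)=\sup_{a\in A}\Big\{r(i,a)+\sum_j p^a(i,j)u(j)\Big\},\qquad i\in S .$$

One has to find a class of functions in which this equation has exactly one solution, and then show that this solution is the optimal reward.

For bounded, discounted rewards this was done by BLACKWELL [2]; see also DENARDO [3]. HARRISON [5] admitted unbounded rewards whose expected change in one step is bounded. LIPPMAN [8] and WESSELS [16] admitted rewards that are controlled by a weight function. Building on VAN NUNEN [10], VAN NUNEN and WESSELS [11] treated a model with both features. Their main result, Theorem 3.1 of [11], says that the solution found by successive approximations is the optimal reward over all randomized, history-dependent decision rules, and that stationary strategies come arbitrarily close to it in norm.

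The proof in [11] first reduces the problem to Markov strategies, using theorems of DERMAN and STRAUCH [4] and VAN HEE [6]. It then estimates products of transition matrices, studies the operators of single policies on spaces of extended-valued functions, and refers to [10] and [16] for several steps.

We prove the same theorem without these ingredients. The point is that the expected next value of the solution $u$ is $\rho u$, with $\rho<1$, up to an error bounded by a multiple of the weight. Up to such an error, the optimality equation therefore gives $r\le(1-\rho)u$. So the remainder which appears when the equation is iterated $n$ times is controlled by the $n$-th reward alone. If the total reward is not $-\infty$, the expected $n$-th reward is a term of a convergent series, and so it tends to zero. A change of sign gives the opposite inequality for policies that nearly attain the supremum.

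Sections 2 and 3 contain the whole proof. Beyond the construction of the process and elementary integration, it uses only Banach's fixed point theorem. Section 4 derives a stopping rule, and Section 5 examines the assumptions and the relation to earlier arguments.

## 2. THE MODEL AND ITS ASSUMPTIONS

The model is that of [11]. The set $A$ is nonempty and carries a $\sigma$-field containing the singletons.

**ASSUMPTION 2.1.** The real numbers $p^a(i,j)$ and $r(i,a)$ depend measurably on $a$. Moreover $p^a(i,j)\ge0$ and $\sum_jp^a(i,j)\le1$.

The missing probability leads to an absorbing state outside $S$, at which rewards and all other functions of the state are taken to be zero. We write $x^\pm:=\max\{\pm x,0\}$ and

$$Pu(i,a):=\sum_jp^a(i,j)u(j),\qquad \bar r(i):=\sup_a r(i,a).$$

Inequalities without arguments hold for all $i$ and $a$.

**DEFINITION 2.1.**

(i) A *decision rule* $\pi=(q_0,q_1,\dots)$ is a sequence of transition probabilities, where $q_n$ selects the action at time $n$ given the earlier states and actions and the present state. The set of decision rules is $\mathcal D$.

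(ii) A *policy* is a map $f:S\to A$. A *Markov strategy* is a sequence of policies, used one after another. The set of Markov strategies is $\mathcal M\subset\mathcal D$. We identify $f$ with the *stationary strategy* $(f,f,\dots)$.

A starting state $i$ and a rule $\pi$ determine the process of states $X_n$ and actions $Z_n$, with expectation $\mathbb E_i^\pi$. By construction, for $u\ge0$,

$$\mathbb E_i^\pi\,u(X_{n+1})=\mathbb E_i^\pi\,Pu(X_n,Z_n).\tag{2.1}$$

**ASSUMPTION 2.2.** A weight $\mu:S\to(0,\infty)$ is given. By $W$ we denote the Banach space of functions $w$ on $S$ with $\|w\|:=\sup_i|w(i)|/\mu(i)<\infty$.

**ASSUMPTION 2.3.** There are constants $0\le\rho_*<1$, $0<\rho<1$ and $M_1<\infty$ such that

(i) $\displaystyle m(i):=\sup_{\pi\in\mathcal M}\mathbb E_i^\pi\sum_{n=0}^\infty r^+(X_n,Z_n)<\infty$ for all $i\in S$;

(ii) $P\mu\le\rho_*\mu$;

(iii) $|P\bar r-\rho\bar r|\le M_1\mu$, the series $P\bar r$ being absolutely convergent.

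Parts (ii) and (iii) are the norm conditions of [11], written componentwise; for the absolute convergence see Remark 2.3 there. Part (i) makes $\bar r$ finite. From (ii) and (2.1) we get

$$\mathbb E_i^\pi\,\mu(X_n)\le\rho_*^n\mu(i).\tag{2.2}$$

Since (i) mentions only Markov strategies, we must check that every decision rule has a total reward. This known fact (cf. [6]) needs only the usual backward induction.

**LEMMA 2.1.** *For all $\pi\in\mathcal D$ and $i\in S$ we have $\mathbb E_i^\pi\sum_{n=0}^\infty r^+(X_n,Z_n)\le m(i)$.*

**PROOF.** Put $J_n^\pi(i):=\mathbb E_i^\pi\sum_{t<n}r^+(X_t,Z_t)$ and fix $\varepsilon>0$. We claim that for each $n$ there is a $\sigma\in\mathcal M$ with

$$J_n^\pi\le J_n^\sigma+n\varepsilon\qquad\text{for all }\pi\in\mathcal D.$$

For $n=0$ any $\sigma$ will do. Given $\sigma$ for $n$, let $g(i):=\sup_a(r^++PJ_n^\sigma)(i,a)$. The expression under the supremum is $J_{n+1}(i)$ for the Markov strategy "first $a$, then $\sigma$". Hence $g\le m<\infty$, and some policy $f$ attains the supremum within $\varepsilon$ in every state. Once the first state and action are fixed, the rest of any $\pi$ is again a decision rule. Conditioning on $(Z_0,X_1)$ therefore gives

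$$J_{n+1}^\pi\le g+n\varepsilon\le J_{n+1}^{(f,\sigma)}+(n+1)\varepsilon ,$$

which proves the claim. Thus $J_n^\pi\le m+n\varepsilon$. Let $\varepsilon\to0$ and then $n\to\infty$. □

By monotone convergence, applied to $r^+$ and $r^-$, the total reward

$$v_i(\pi):=\mathbb E_i^\pi\sum_{n=0}^\infty r(X_n,Z_n)=\sum_{n=0}^\infty\mathbb E_i^\pi\,r(X_n,Z_n)$$

now exists in $[-\infty,\infty)$. We write $v(\pi)$ for the function $i\mapsto v_i(\pi)$.

## 3. THE OPTIMALITY THEOREM

**DEFINITION 3.1.** Let $V:=(1-\rho)^{-1}\bar r+W$. With the distance $\|u-u'\|$ this is a complete metric space. For $u\in V$ let

$$Uu(i):=\sup_a\,(r+Pu)(i,a).$$

**LEMMA 3.1.**

(i) *For each $u\in V$ the series $Pu$ converges absolutely, and there is a constant $C$ with*

$$|Pu-\rho u|\le C\mu.\tag{3.1}$$

(ii) *$U$ maps $V$ into $V$, and $\|Uu-Uu'\|\le\rho_*\|u-u'\|$ for $u,u'\in V$.*

**PROOF.** Write $u=(1-\rho)^{-1}\bar r+w$ with $w\in W$. Assumptions 2.3(ii) and (iii) give (i) with $C=(1-\rho)^{-1}M_1+(\rho_*+\rho)\|w\|$. By (3.1), $Uu$ differs by at most $C\mu$ from

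$$\bar r+\rho u=(1-\rho)^{-1}\bar r+\rho w\in V,$$

so $Uu\in V$. Finally, $|Uu-Uu'|\le\sup_aP|u-u'|\le\rho_*\|u-u'\|\mu$. □

By Banach's theorem $U$ has exactly one fixed point $v^*$ in $V$, and $\|U^nu-v^*\|\le\rho_*^n\|u-v^*\|$ for all $u\in V$. The next lemma will give both inequalities between $v^*$ and the total rewards.

**LEMMA 3.2.** *Fix $i\in S$ and $\pi\in\mathcal D$, and write $\mathbb E=\mathbb E_i^\pi$. Let $u$ or $-u$ belong to $V$. If $R_0,R_1,\dots$ are real random variables with $\sum_n\mathbb E R_n^-<\infty$ and*

$$R_n+Pu(X_n,Z_n)\le u(X_n)\qquad\text{almost surely, for all }n,\tag{3.2}$$

*then $\sum_n\mathbb ER_n\le u(i)$.*

**PROOF.** Inequality (3.1) is unaffected by a change of sign, so it holds for $u$. Inserting it in (3.2) gives $R_n\le(1-\rho)u(X_n)+C\mu(X_n)$. Hence, by (2.2),

$$(1-\rho)\,\mathbb E\,u^-(X_n)\le\mathbb ER_n^-+C\rho_*^n\mu(i).\tag{3.3}$$

So $\mathbb E\,u^-(X_n)$ is finite and tends to zero.

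Because it is finite, we may take expectations in (3.2) and apply (2.1) to $u^+$ and $u^-$ separately. This yields $\mathbb ER_n+\mathbb E\,u(X_{n+1})\le\mathbb E\,u(X_n)$, where no term is $-\infty$. By induction, $\sum_{n<N}\mathbb ER_n+\mathbb E\,u(X_N)\le u(i)$, and therefore

$$\sum_{n<N}\mathbb ER_n\le u(i)+\mathbb E\,u^-(X_N).$$

Let $N\to\infty$. □

**THEOREM 3.1** (VAN NUNEN and WESSELS [11]). *Under Assumptions 2.1–2.3 the following hold.*

(i) *$v(\pi)\le v^*$ for every $\pi\in\mathcal D$.*

(ii) *Given $\varepsilon>0$, some policy $f$ satisfies $\|v(f)-v^*\|\le\varepsilon$. Consequently*

$$\sup_{\pi\in\mathcal D}v(\pi)=\sup_{\pi\in\mathcal M}v(\pi)=\sup_fv(f)=v^*.$$

(iii) *If $(r+Pv^*)(i,f(i))=v^*(i)$ for all $i\in S$, then $v(f)=v^*$.*

**PROOF.** If $\sum_n\mathbb E_i^\pi r^-(X_n,Z_n)=\infty$, then $v_i(\pi)=-\infty$. Otherwise Lemma 3.2 applies with $u=v^*$ and $R_n=r(X_n,Z_n)$, because $r+Pv^*\le Uv^*=v^*$. This proves (i).

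Now let $\delta\ge0$, and let $f$ be a policy with

$$(r+Pv^*)(j,f(j))\ge v^*(j)-\delta\mu(j)\qquad\text{for all }j\in S.\tag{3.4}$$

Apply Lemma 3.2 with

$$\pi=f,\qquad u=-v^*,\qquad R_n=-r(X_n,Z_n)-\delta\mu(X_n).$$

Here (3.2) follows from (3.4). Also $R_n^-\le r^+(X_n,Z_n)+\delta\mu(X_n)$, so $\sum_n\mathbb ER_n^-<\infty$ by Assumption 2.3(i) and (2.2). The lemma gives $v_i(f)+\delta\sum_n\mathbb E_i^f\mu(X_n)\ge v^*(i)$ for every $i$. By (2.2),

$$v(f)\ge v^*-\frac{\delta}{1-\rho_*}\,\mu.\tag{3.5}$$

Since $v^*=Uv^*$, a policy satisfying (3.4) exists for every $\delta>0$. In view of (i), the choice $\delta=\varepsilon(1-\rho_*)$ proves (ii), and $\delta=0$ proves (iii). □

## 4. BOUNDS FOR SUCCESSIVE APPROXIMATIONS

The same argument gives error bounds of the familiar kind (cf. [11], [16]), in which $v^*$ need not be known.

**LEMMA 4.1.** *Let $u\in V$, $\eta:=\|Uu-u\|$ and $\delta\ge0$. If $(r+Pu)(i,f(i))\ge Uu(i)-\delta\mu(i)$ for all $i$, then*

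$$u-\frac{\eta+\delta}{1-\rho_*}\,\mu\le v(f)\le v^*\le u+\frac{\eta}{1-\rho_*}\,\mu.$$

**PROOF.** The step from (3.4) to (3.5) used only that $v^*\in V$. With $u$ for $v^*$ and $\eta+\delta$ for $\delta$ it gives the first inequality. The second is Theorem 3.1(i). The third follows from $\|v^*-u\|\le\rho_*\|v^*-u\|+\eta$. □

To obtain a policy with $\|v(f)-v^*\|\le\varepsilon$, fix $0<\delta<\varepsilon(1-\rho_*)$ and start from any $u\in V$. Replace $u$ by $Uu$ until $2\eta+\delta\le\varepsilon(1-\rho_*)$, and then choose $f$ as in the lemma. Each replacement multiplies $\eta$ by at most $\rho_*$, so the procedure stops.

## 5. ANALYSIS OF THE ASSUMPTIONS AND OF THE PROOF

**REMARK 5.1.** Assumption 2.3(i), and with it Lemma 2.1, serves only to make $\bar r$ finite and the total rewards meaningful. Suppose we drop it and keep $\bar r$ finite. Call $v_i(\pi)$ *defined* if at least one of the two series $\sum_n\mathbb E_i^\pi r^\pm(X_n,Z_n)$ converges. If the series for $r^-$ converges, then so does the one for $r^+$, by Lemma 3.2 with $u=v^*$. Hence the series for $r^+$ converges whenever $v_i(\pi)$ is defined, and this is all that the proof of Theorem 3.1 uses. So $v_i(\pi)\le v^*(i)$ whenever $v_i(\pi)$ is defined, and (3.4) implies (3.5) at every state where $v_i(f)$ is defined.

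**REMARK 5.2.** Assumption 2.3(i) does not follow from the other assumptions, and the translation by $(1-\rho)^{-1}\bar r$ cannot be avoided by a better choice of weight. One family of examples shows both.

Take a single action and states $(k,s)$ with $k\ge1$ and $s=\pm1$. Let $r(k,s)=sc_k$, where $0<c_k\le2c_{k+1}$, and put $\theta_k:=c_k/(2c_{k+1})$. From $(k,s)$ the system moves to $(k+1,\pm s)$ with probability $(1\pm\theta_k)/4$. For $\mu=1$ we have $P\mu=\mu/2$ and $Pr=r/4$, so Assumptions 2.3(ii) and (iii) hold. Starting from $(k,s)$,

$$\mathbb E\,r^\pm(X_n)=\tfrac12\big(2^{-n}c_{k+n}\pm4^{-n}sc_k\big).$$

(a) For $c_k=2^k$ both series diverge, and the total reward is not defined.

(b) For $c_k=2^k/k^2$ all assumptions hold, but $\mathbb E\,r^+(X_n)$ is of exact order $n^{-2}$. So $r^+$ is not dominated by any weight whose expectations decay geometrically.

Recent treatments include the short proof of LIGHT [7] for bounded rewards, the work of MA, STACHURSKI and TODA [9] on rewards unbounded below, and that of PENG, STACHURSKI and YEH [12] on long-run discounting. Their results for additive rewards assume the domination that fails in (b), so they do not apply directly to the present model.

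One can also transform the rewards so that the translation disappears. This is done in Section 5 of [11], following PORTEUS [13]; see also VAN DER WAL [15]. One must then show that the transformation shifts the total reward of every rule by the same function. In [11] this rests on $\mathbb E_i^\pi\bar r(X_n)\to0$, which in turn comes from the estimate for products of transition matrices (Lemma 3.1 there). The transformed problem then still has to be solved.

Inequality (3.3) replaces that work. It uses Assumption 2.3(iii) for a single transition, and it holds for history-dependent, randomized rules as they stand. Thus we need neither the theorem of DERMAN and STRAUCH nor VAN HEE's theorem for rewards of both signs. No fixed point theory for single policies is needed either, because the lower bound comes from the same lemma as the upper bound.

Several elements of the proof are borrowed. The space $V$ and the contraction property of $U$ come from [5], [10], [11] and [16]; our account of the proof in [10] relies on its summary in [11]. Backward induction and the summation of one-step inequalities are classical, see BLACKWELL [2] and STRAUCH [14]. That a terminal condition has to be checked only where the payoff exceeds $-\infty$ is known from deterministic problems, see WISZNIEWSKA-MATYSZKIEL [17] and WISZNIEWSKA-MATYSZKIEL and SINGH [18]. Deducing such a condition from finiteness of the total cost is familiar in control with nonnegative costs, see e.g. BERTSEKAS [1]. What we add is the observation that Assumption 2.3(iii) yields this deduction in one step, for $v^*$ and $-v^*$ alike, and that the whole theorem follows from it.
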